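# A Weiszfeld-Type Method for Sensor Network Localization: Global Convergence on Random Unit-Disk Networks after Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Sabach asked whether the ideas behind Weiszfeld's method extend to the nonconvex least squares formulation of sensor network localization, and proposed convergence to a stationary point as the goal. We prove convergence to a global minimizer on random networks with exact data, provided that the sensors may move in a space of higher dimension $p$. About $n$ nodes are scattered uniformly in the unit cube of $\mathbb R^d$, each is an anchor with probability $\alpha$, and only distances up to a range $r\le\alpha^{1/d}$ are measured. If the mean degree exceeds a constant times $\log(2/\alpha)$, then with high probability every local minimizer is global once $p\ge \mathrm{poly}(1/\alpha)\log n$. If it exceeds a constant times $\log n$, then $p$ can be taken independent of $n$, and the true configuration is the only local minimizer. In both cases, a distributed Weiszfeld-type iteration converges to a global minimizer from almost every starting point. We also give error bounds for noisy data. Finally, at logarithmic degree and with exact data, a dimension independent of $n$ suffices without any anchors, if the weights of the measurements decay geometrically with the hop count.

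**Key words:** Global convergence, nonconvex optimization, random geometric graphs, sensor network localization, Weiszfeld's method.

**Mathematics Subject Classification:** 90C26, 90B85, 65K05, 52C25, 60D05.

## 1 Introduction

In 1937, Weiszfeld [1] treated the Fermat-Weber problem by isolating the unknown in the optimality condition and iterating the resulting formula. Kuhn [2] proved that the iterates converge to an optimal solution unless they land on an anchor. Beck, Teboulle and Chikishev [3] later carried these ideas over to the nonconvex problem of locating a single source from range measurements. At the end of their study of Weiszfeld's method, Beck and Sabach [4, Section 10] raised the next question, which we paraphrase:

> *Can Weiszfeld-type techniques solve the least squares problem of locating a whole network of sensors from some of their mutual distances?*

Because the problem is nonconvex, they suggested aiming at stationary points. Results of this kind are available for the majorization method of multidimensional scaling [5], and for the alternating minimization method of Gur, Sabach and Shtern [6]. However, a stationary point may be a folded copy of the network, far from the true positions. Localization is NP-hard in the worst case, even for unit-disk networks, in which exactly the distances below a given range are measured [7]. Global guarantees for such networks have been obtained by other means, notably trilateration and semidefinite programming [8–10].

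A simple remedy for folding is to let the sensors move in $\mathbb R^p$, where $p$ exceeds the physical dimension $d$, in the spirit of Burer and Monteiro [11]. Criscitiello, McRae, Rebjock and Boumal [12] proved that such a lifting removes the spurious local minimizers of a related quartic objective when *all* the distances are known. Criscitiello [13] lowered the required dimension to $2(d+1)$, and Yan and Zhao [14] lowered it to $d+1$. Their proofs use the algebra of the complete graph. McRae [15] proved a general inequality for second-order points of unsquared losses and applied it to phase retrieval. We know of no result of this type for large range-limited networks.

This paper makes three contributions. The main one concerns a random unit-disk network with about $n$ nodes, anchor probability $\alpha$ and range $r\le\alpha^{1/d}$. Its mean degree is of order $D=nr^d$. For exact data and $D\ge C\log(2/\alpha)$, we prove that with high probability the least squares objective has no spurious local minimizers when

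$$
p\ge C\alpha^{-2-5/d}\log n .
$$

If $D\ge C\log n$, then $p\ge C\alpha^{-1-5/d}$ is enough, whatever the size of the network. The constants depend only on $d$. The first regime includes networks of bounded mean degree, which are not even connected. It also includes networks in which most sensors have no anchor within range. For noisy data we bound the objective value and the localization error.

Second, we show that on every network a distributed Weiszfeld-type method converges to a second-order point from almost every start. In the setting just described, it therefore finds a global minimizer. Third, for exact data and $D\ge C\log n$, we dispense with the anchors, at the price of weighting the measurements.

Section 2 describes the problem and the method, and Section 3 deals with convergence and with "bad" starting points. In Section 4 we extend McRae's inequality to networks containing small pockets of arbitrary geometry. Section 5 shows how short distances control long ones in every dimension. These tools give the main theorem in Section 6. Rates of convergence are derived in Section 7, networks without anchors are treated in Section 8, and open questions are collected in Section 9. Appendix A lists the notation, and Appendix B contains a probabilistic estimate.

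## 2 Problem Formulation and a Weiszfeld-Type Method

Fix $d\ge2$. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

A network has finitely many *nodes* with distinct true positions $\mathbf y_i\in\mathbb R^d$. Each node is either an *anchor*, whose position is known, or a *sensor*. Some pairs $ij$, each containing a sensor, are *edges*. An edge carries a weight $\omega_{ij}>0$ and a measurement $\delta_{ij}>0$. We put $\omega_i=\sum_j\omega_{ij}$, and leave sensors without edges out of the optimization. For any family of vectors we write $\mathbf u_{ij}=\mathbf u_i-\mathbf u_j$, and $\sum_{ij}$ runs once over each edge.

Let $p\ge d$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^p$, and denote by $P$ the projection onto them. A *configuration* $\mathbf x$ assigns a point $\mathbf x_i\in\mathbb R^p$ to every node, with $\mathbf x_a=\mathbf y_a$ at the anchors. The problem is

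$$
\min_{\mathbf x}\Big\{f(\mathbf x)=\sum_{ij}\omega_{ij}\big(\|\mathbf x_{ij}\|-\delta_{ij}\big)^2\Big\}.\tag{SNL$_p$}
$$

For $p=d$ and unit weights, this is the problem posed in [4]. We denote the optimal value of (SNL$_d$) by $f_d^*$, and the size of the noise by $\nu=f(\mathbf y)$. The data are *exact* if $\nu=0$. We will also use

$$
\rho_{ij}=\big|\|\mathbf x_{ij}\|-\|\mathbf y_{ij}\|\big|,\qquad f_0(\mathbf x)=\sum_{ij}\omega_{ij}\rho_{ij}^2 .
$$

A *displacement* is a family of vectors $\mathbf v_i$ that vanishes at the anchors. Every displacement satisfies

$$
\sum_{ij}\omega_{ij}\|\mathbf v_{ij}\|^2\le2\sum_i\omega_i\|\mathbf v_i\|^2.\tag{1}
$$

Let $U$ be the set of configurations with $\mathbf x_{ij}\neq\mathbf 0$ on all edges. It is open and has full measure. For $\mathbf x\in U$, define the bilinear form

$$
\Omega(\mathbf u,\mathbf v)=\sum_{ij}\omega_{ij}\Big(1-\frac{\delta_{ij}}{\|\mathbf x_{ij}\|}\Big)\langle\mathbf u_{ij},\mathbf v_{ij}\rangle .
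$$

Taylor expansion along a displacement gives

$$
f(\mathbf x+t\mathbf v)=f(\mathbf x)+2t\,\Omega(\mathbf x,\mathbf v)+t^2\Big[\Omega(\mathbf v,\mathbf v)+\sum_{ij}\frac{\omega_{ij}\delta_{ij}}{\|\mathbf x_{ij}\|^3}\langle\mathbf x_{ij},\mathbf v_{ij}\rangle^2\Big]+o(t^2).\tag{2}
$$

We call $\mathbf x\in U$ a *second-order point* if, for every displacement $\mathbf v$, we have $\Omega(\mathbf x,\mathbf v)=0$ and the bracket in (2) is nonnegative.

Every local minimizer is a second-order point, because it lies in $U$ (de Leeuw [16]). Indeed, if $\mathbf x_{ij}=\mathbf 0\ne\mathbf v_{ij}$ on some edge, then for small $t>0$,

$$
f(\mathbf x+t\mathbf v)+f(\mathbf x-t\mathbf v)-2f(\mathbf x)\le-4t\,\omega_{ij}\delta_{ij}\|\mathbf v_{ij}\|+O(t^2)<0 .
$$

To derive the method, we isolate $\mathbf x_i$ in the stationarity condition, as Weiszfeld did:

$$
\mathbf x_i=\frac1{\omega_i}\sum_j\omega_{ij}\Big(\mathbf x_j+\delta_{ij}\frac{\mathbf x_{ij}}{\|\mathbf x_{ij}\|}\Big).
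$$

Each sensor then moves one third of the way towards the right-hand side.

**The Network Weiszfeld Method**

**Initialization.** A dimension $p\ge d$ and a configuration $\mathbf x^0\in U$.

**General Step** $(k=0,1,\ldots)$. Set $\mathbf x^{k+1}=T(\mathbf x^k)$, where, for every sensor $i$,

$$
T(\mathbf x)_i=\frac23\,\mathbf x_i+\frac1{3\omega_i}\sum_j\omega_{ij}\Big(\mathbf x_j+\delta_{ij}\frac{\mathbf x_{ij}}{\|\mathbf x_{ij}\|}\Big).
$$

A step costs $O(p)$ operations per edge, and each sensor uses only the positions of its neighbors. We claim no novelty for the update itself. It is a damped network version of the fixed point scheme of [3], rather than of the weighted least squares scheme of that paper, and it is close to the majorization updates of [5, 17].

## 3 Convergence and the "Bad" Starting Points

Like Weiszfeld's method, the iteration is a gradient method. Equip the sensor coordinates with the inner product $\langle\mathbf u,\mathbf v\rangle_*=3\sum_i\omega_i\langle\mathbf u_i,\mathbf v_i\rangle$, and take all gradients and Hessians with respect to it. On $U$ we then have

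$$
T(\mathbf x)=\mathbf x-\tfrac12\nabla f(\mathbf x)=\nabla\Phi(\mathbf x),\qquad\Phi(\mathbf x):=\tfrac12\big(\|\mathbf x\|_*^2-f(\mathbf x)\big).
$$

**Lemma 3.1** (Properties of the operator $T$)**.**

(i) $T$ is a diffeomorphism of $U$ onto its image, and all eigenvalues of its Jacobian $T'$ are at least $1/3$.

(ii) $f(\mathbf x)-f(T(\mathbf x))\ge\|T(\mathbf x)-\mathbf x\|_*^2=\frac14\|\nabla f(\mathbf x)\|_*^2$ for all $\mathbf x\in U$.

(iii) If $\mathbf x\in U$ tends to a configuration outside $U$, then $\det T'(\mathbf x)\to\infty$.

*Proof.* (i) Up to a constant,

$$
\Phi(\mathbf x)=\tfrac12\Big(\|\mathbf x\|_*^2-\sum_{ij}\omega_{ij}\|\mathbf x_{ij}\|^2\Big)+\sum_{ij}\omega_{ij}\delta_{ij}\|\mathbf x_{ij}\| .
$$

By (1), the first term is strongly convex with modulus $1/3$. The second term is convex. Hence $\nabla\Phi$ is injective on $U$, and $T'=\nabla^2\Phi\succeq\frac13I$.

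(ii) This is a rearrangement of the gradient inequality $\Phi(T(\mathbf x))\ge\Phi(\mathbf x)+\langle T(\mathbf x),T(\mathbf x)-\mathbf x\rangle_*$.

(iii) Let $ij$ be an edge, with $i$ a sensor. Displacing only $i$, orthogonally to $\mathbf x_{ij}$, shows that the largest eigenvalue of $\nabla^2\Phi$ is at least $\omega_{ij}\delta_{ij}/(3\omega_i\|\mathbf x_{ij}\|)$. The other eigenvalues are at least $1/3$. □

A starting point can be bad in three ways. The sequence may leave $U$, it may tend to a point outside $U$, or it may tend to a saddle. The third case is handled as in Lee et al. [18]. For the second we use a volume argument.

**Theorem 3.1** (Convergence from almost every starting point)**.** For every network, every $p\ge d$ and almost every $\mathbf x^0$, the network Weiszfeld method is well defined and converges to a second-order point of (SNL$_p$).

*Proof.* By Lemma 3.1(i), preimages of null sets under $T$ are null. Hence almost every start generates a sequence that stays in $U$. Consider such a sequence.

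The values $f(\mathbf x^k)$ do not increase, so the edge lengths are bounded. In a connected component without anchors, $T$ preserves $\sum_i\omega_i\mathbf x_i$. The sequence is therefore bounded. Let $\bar{\mathbf x}$ be an accumulation point, and put $E_k=f(\mathbf x^k)-f(\bar{\mathbf x})\geq 0$. If some $E_k$ vanishes, the sequence is eventually constant.

Otherwise we follow [19]. Since $f$ is continuous and semialgebraic, it satisfies the Łojasiewicz inequality [20]: there are $\eta\in[0,1)$ and $L>0$ such that $|f(\mathbf x)-f(\bar{\mathbf x})|^\eta\le L\|\nabla f(\mathbf x)\|_*$ for all $\mathbf x\in U$ in some ball around $\bar{\mathbf x}$. When $\mathbf x^k$ is in this ball, concavity and Lemma 3.1(ii) give

$$
E_k^{1-\eta}-E_{k+1}^{1-\eta}\ge(1-\eta)E_k^{-\eta}\|\mathbf x^{k+1}-\mathbf x^k\|_*^2\ge\frac{1-\eta}{2L}\|\mathbf x^{k+1}-\mathbf x^k\|_* .
$$

We sum these inequalities from an iterate close enough to $\bar{\mathbf x}$. It follows that the sequence stays in the ball and has finite length, so $\mathbf x^k\to\bar{\mathbf x}$. If $\bar{\mathbf x}\in U$, then $\bar{\mathbf x}$ is a fixed point of $T$, and hence stationary.

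Let $Z$ consist of the configurations outside $U$ and the stationary points in $U$ that are not second-order points. For an open ball $B$, let $S(B)$ be the Borel set of points whose whole orbit lies in $B\cap U$. We claim that every $\mathbf z\in Z$ is the center of a ball $B$ for which $S(B)$ is null.

If $\mathbf z\notin U$, choose $B$ so that $\det T'\ge2$ on $B\cap U$. Since $T$ is injective and maps $S(B)$ into itself,

$$
\operatorname{vol}S(B)\ge\operatorname{vol}T(S(B))\ge2\operatorname{vol}S(B).
$$

This volume is finite, so it is zero.

If $\mathbf z\in U$, then $\mathbf z$ is a fixed point of the local diffeomorphism $T$, and $T'(\mathbf z)$ has an eigenvalue greater than $1$. By the center-stable manifold theorem [21, Theorem III.7], the points whose orbits remain in a small ball around $\mathbf z$ lie in a $C^1$ disc of positive codimension. This proves the claim.

Countably many of these balls cover $Z$. A sequence with limit in $Z$ has an iterate in one of the corresponding null sets $S(B)$. Its starting point therefore lies in a fixed null set. □

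## 4 Second-Order Points in Higher Dimension

It remains to understand second-order points. A sparse random network contains small regions in which the sensors are badly determined, or not determined at all. We need an estimate that makes no assumption on the geometry of these regions.

Choose a set $\mathcal C$ of sensors, called the *core*. A *pocket* is a connected component of the graph induced on the remaining sensors. Let $m\ge1$ be an integer such that each pocket, together with its neighbors, has at most $m$ nodes.

We begin with a consequence of convexity. The function $t\mapsto(\sqrt t-\delta)^2$ is convex on $[0,\infty)$, with derivative $1-\delta/\sqrt t$. Therefore, for $\mathbf x\in U$ and any configuration $\mathbf q$ in $\mathbb R^d$,

$$
f(\mathbf x)-f(\mathbf q)\le\Omega(\mathbf x,\mathbf x)-\Omega(\mathbf q,\mathbf q).\tag{3}
$$

Write $\mathbf x_i=(\mathbf q_i+\mathbf z_i,\mathbf w_i)$ with $\mathbf z_i=P\mathbf x_i-\mathbf q_i$, and consider the displacement $\mathbf v_i=(2\mathbf z_i,\mathbf w_i)$. Then $\|\mathbf x_{ij}\|^2-\|\mathbf q_{ij}\|^2=\langle\mathbf x_{ij},\mathbf v_{ij}\rangle-\|\mathbf z_{ij}\|^2$, and (3) becomes

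$$
f(\mathbf x)-f(\mathbf q)\le\Omega(\mathbf x,\mathbf v)-\Omega(\mathbf z,\mathbf z).\tag{4}
$$

**Lemma 4.1** (Comparison inequality with pockets)**.** Let $p>m$, let $\mathbf x$ be a second-order point of (SNL$_p$), and let $\mathbf q$ be a configuration in $\mathbb R^d$. Then

$$
f(\mathbf x)-f(\mathbf q)\le\frac{2m}{p-m}\sum_{i\in\mathcal C}\omega_i\|P\mathbf x_i-\mathbf q_i\|^2.\tag{5}
$$

If there are no anchors, then $P$ may be replaced by any affine map $A:\mathbb R^p\to\mathbb R^d$.

With no pockets and $m=1$, this is essentially McRae's inequality [15, Theorem 2]. We combine his averaging over directions with the familiar use of directions orthogonal to the configuration, chosen here separately in each pocket.

*Proof.* By (4) and stationarity,

$$
f(\mathbf x)-f(\mathbf q)\le-\Omega(\mathbf z,\mathbf z).\tag{6}
$$

If there are no anchors, then $\Omega(\mathbf x,\cdot)$ vanishes identically. For $\mathbf z_i=A\mathbf x_i-\mathbf q_i$ we then have $\Omega(\mathbf z,\mathbf z)=\Omega(\mathbf q,\mathbf q)$, and (6) follows from (3).

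For each pocket $B$, choose a subspace $W_B\subset\mathbb R^p$ of dimension exactly $m$ that contains $\mathbf x_{ij}$ for every edge meeting $B$. For $i\in B$, let $\Pi_i$ be the orthogonal projection onto $W_B^\perp$. For core sensors and anchors, let $\Pi_i=I$.

Let $\zeta$ be one of the $d$ coordinates of $\mathbf z$. Let $\bar\zeta$ equal $\zeta$ on $\mathcal C$ and zero elsewhere. With $\mathbf e_1,\dots,\mathbf e_p$ the standard basis, consider the displacements

$$
\mathbf v^l_i=\zeta_i\Pi_i\mathbf e_l,\qquad l=1,\ldots,p .
$$

An edge meets at most one pocket. If $ij$ meets $B$, then the symmetric matrix $\zeta_i\Pi_i-\zeta_j\Pi_j$ acts as the scalar $\zeta_{ij}$ on $W_B^\perp$, and as the scalar $\bar\zeta_{ij}$ on $W_B$. If $ij$ meets no pocket, this matrix is $\zeta_{ij}I=\bar\zeta_{ij}I$. In both cases,

$$
\sum_l\|\mathbf v^l_{ij}\|^2=(p-m)\zeta_{ij}^2+m\bar\zeta_{ij}^2,\qquad
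\sum_l\langle\mathbf x_{ij},\mathbf v_{ij}^l\rangle^2=\|\mathbf x_{ij}\|^2\bar\zeta_{ij}^2 .
$$

Summing the bracket in (2) over $l$ yields

$$
0\le(p-m)\,\Omega(\zeta,\zeta)+\sum_{ij}\omega_{ij}\Big(m-(m-1)\frac{\delta_{ij}}{\|\mathbf x_{ij}\|}\Big)\bar\zeta_{ij}^2
\le(p-m)\,\Omega(\zeta,\zeta)+2m\sum_{i\in\mathcal C}\omega_i\zeta_i^2,
$$

where the last step uses (1). Sum over the coordinates of $\mathbf z$ and apply (6). □

We say that the core is *$\kappa$-stable* if

$$
2\sum_{i\in\mathcal C}\omega_i\|P\mathbf x_i-\mathbf y_i\|^2\le\kappa f_0(\mathbf x)\tag{7}
$$

for all configurations in all dimensions $p\geq d$. This property does not involve the measurements.

**Theorem 4.1** (A criterion for the absence of spurious minimizers)**.** Suppose that the core is $\kappa$-stable, that $p>m$, and that $\theta:=m\kappa/(p-m)\le1/2$. Then every second-order point $\mathbf x$ of (SNL$_p$) satisfies

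$$
f(\mathbf x)\le f_d^*+36\,\theta\nu,\qquad\sum_{i\in\mathcal C}\omega_i\|P\mathbf x_i-\mathbf y_i\|^2\le8\kappa\nu .
$$

In particular, $f(\mathbf x)=0$ if the data are exact.

*Proof.* By the triangle inequality, $\sqrt{f_0}\le\sqrt f+\sqrt\nu$ at every configuration. Taking $\mathbf q=\mathbf y$ in (5) and using (7), we obtain

$$
f(\mathbf x)-\nu\le\theta f_0(\mathbf x)\le\tfrac12\big(\sqrt{f(\mathbf x)}+\sqrt\nu\big)^2 .
$$

Hence $\sqrt{f(\mathbf x)}\le3\sqrt\nu$ and $f_0(\mathbf x)\le16\nu$. The second bound now follows from (7).

Next, let $\mathbf q$ be any configuration in $\mathbb R^d$ with $f(\mathbf q)\le\nu$, so that $f_0(\mathbf q)\le4\nu$. Applying (7) to both $\mathbf x$ and $\mathbf q$ gives

$$
2\sum_{i\in\mathcal C}\omega_i\|P\mathbf x_i-\mathbf q_i\|^2\le\kappa\big(4\sqrt\nu+2\sqrt\nu\big)^2 .
$$

By (5), $f(\mathbf x)\le f(\mathbf q)+36\theta\nu$. Take the infimum over $\mathbf q$. □

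## 5 From Short Distances to Long Ones

From now on the network is a *unit-disk network* of range $r$. Its edges are the pairs that contain a sensor and satisfy $\|\mathbf y_{ij}\|\le r$.

To prove (7), we need an error bound that is *linear* in the residuals. The difficulty is that residuals of size $\varepsilon$ allow the network to bend into the extra dimensions by about $\sqrt\varepsilon$. We show that such terms enter inner products only in pairs. This is a quantitative form of the universal rigidity of lateration graphs [9]. Related chaining estimates were used for semidefinite programming in [10].

Fix a configuration $\mathbf x$, and put $g_{ij}=\|\mathbf x_{ij}\|^2-\|\mathbf y_{ij}\|^2$ for every pair of nodes. For coefficient vectors $\lambda,\mu$ on the nodes, each with sum zero, write $X\lambda=\sum_i\lambda_i\mathbf x_i$ and $Y\lambda=\sum_i\lambda_i\mathbf y_i$. Define

$$
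G(\lambda,\mu):=\langle X\lambda,X\mu\rangle-\langle Y\lambda,Y\mu\rangle=-\tfrac12\sum_i\sum_j\lambda_i\mu_jg_{ij}.\tag{8}
$$

The indicator vector of node $i$ is denoted by $\mathbb 1_i$.

A *clique* is a set $K$ of nodes whose true positions are pairwise within distance $r$. Let $\varepsilon(K)$ and $\rho(K)$ be the maxima of $|g_{ij}|$ and of $\rho_{ij}$ over the pairs in $K$. Each such pair is either an edge or a pair of anchors, and $\rho_{ij}=0$ in the latter case. Moreover,

$$
\varepsilon(K)\le3r\rho(K)\quad\text{whenever }\rho(K)\le r.\tag{9}
$$

Put $\Lambda=32d$. A set $S$ of nodes is a *frame* if every vector in $\mathbb R^d$ of norm at most $r$ equals $Y\lambda$ for some zero-sum $\lambda$ supported on $S$ with $\|\lambda\|_1\le\Lambda$. A *chain* is a sequence of cliques $K_1,\ldots,K_N$ in which every $K_t\cap K_{t+1}$ contains a frame. It *joins* the nodes of $K_1$ to those of $K_N$.

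**Lemma 5.1** (Transport of inner products)**.** Let $K_1,\dots,K_N$ be a chain, and let $i,j\in K_1$ and $i',j'\in K_N$. Then

$$
\big|G(\mathbb 1_i-\mathbb 1_j,\mathbb 1_{i'}-\mathbb 1_{j'})\big|\le\Lambda^2\Big(\sum_{t=1}^N\sqrt{\varepsilon(K_t)}\Big)^2,\tag{10}
$$

$$
|g_{ii'}|\le\Lambda^2N^3\sum_{t=1}^N\varepsilon(K_t).\tag{11}
$$

*Proof.* Write $\varepsilon_t=\varepsilon(K_t)$, $\lambda^0=\mathbb 1_i-\mathbb 1_j$ and $\mu^N=\mathbb 1_{i'}-\mathbb 1_{j'}$. For $1\le t<N$, choose zero-sum vectors $\lambda^t,\mu^t$ supported on $K_t\cap K_{t+1}$, of $\ell_1$-norm at most $\Lambda$, with $Y\lambda^t=Y\lambda^0$ and $Y\mu^t=Y\mu^N$.

The differences $\xi^t=\lambda^{t-1}-\lambda^t$ (for $t<N$) and $\chi^t=\mu^t-\mu^{t-1}$ (for $t>1$) are supported on $K_t$ and are annihilated by $Y$. By (8),

$$
\|X\xi^t\|^2=G(\xi^t,\xi^t)\le2\Lambda^2\varepsilon_t,\qquad\|X\chi^t\|^2\le2\Lambda^2\varepsilon_t .
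$$

Since $\lambda^0=\lambda^{N-1}+\sum_{t<N}\xi^t$ and $\mu^N=\mu^t+\sum_{u>t}\chi^u$, we have

$$
G(\lambda^0,\mu^N)=G(\lambda^{N-1},\mu^N)+\sum_{t<N}G(\xi^t,\mu^t)+\sum_{t<u}\langle X\xi^t,X\chi^u\rangle .
$$

Each value of $G$ on the right involves a single clique and can be bounded by (8). The total is at most $\Lambda^2\sum_t\varepsilon_t+2\Lambda^2\sum_{t<u}\sqrt{\varepsilon_t\varepsilon_u}$ in absolute value, which proves (10).

For (11), write $\mathbb 1_i-\mathbb 1_{i'}$ as a sum of $N$ differences of indicators, the $t$-th supported on $K_t$. Then $g_{ii'}$ is a sum of $N^2$ values of $G$. By (10) for subchains and the Cauchy-Schwarz inequality, each has absolute value at most $\Lambda^2N\sum_t\varepsilon_t$. □

**Lemma 5.2** (Locating a sensor from distant anchors)**.** Let $a_0,\ldots,a_d$ be anchors such that the matrix with columns $\mathbf y_{a_l}-\mathbf y_{a_0}$, $1\le l\le d$, has smallest singular value at least $\gamma r>0$. Suppose that a sensor $i$ is joined to each $a_l$ by a chain of at most $N$ cliques. Then

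$$
\|P\mathbf x_i-\mathbf y_i\|^2\le CN^7\gamma^{-2}\sum_K\rho(K)^2,
$$

where the sum runs over the cliques of the $d+1$ chains, with multiplicity.

*Proof.* Put $\mathbf z_i=P\mathbf x_i-\mathbf y_i$ and $R=\sum_K\rho(K)$. Since the anchors lie in $\mathbb R^d$,

$$
2\langle\mathbf z_i,\mathbf y_{a_l}-\mathbf y_{a_0}\rangle=g_{ia_0}-g_{ia_l}.
$$

If $R\le r$, then (9) and (11) give $\|\mathbf z_i\|\le CN^3\gamma^{-1}R$. If $R>r$, then

$$
\|\mathbf z_i\|\le\|\mathbf x_{ia_0}\|+\|\mathbf y_{ia_0}\|\le2Nr+R\le3NR .
$$

This implies the same bound, because $\gamma r\le\|\mathbf y_{a_1a_0}\|\le2Nr$. Finally, $R^2\le(d+1)N\sum_K\rho(K)^2$. □

We now explain how chains are built. The *markers* of a cube $\mathbf o+[0,s]^d$ are the cube $\mathbf o+[0,s/(4d)]^d$ and its translates by $(s/2)\mathbf e_l$, $1\le l\le d$. They are disjoint. Choose points $\mathbf q_0,\dots,\mathbf q_d$, one from each marker in this order. The matrix with columns $\mathbf q_l-\mathbf q_0$ differs from $(s/2)I$ by at most $s/(4d)$ in each entry. Its smallest singular value is therefore at least $s/4$.

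*Cells* will be the cubes of a grid with side

$$
\frac r{4\sqrt d}\le s\le\frac r{2\sqrt d}.\tag{12}
$$

The nodes in two touching cells form a clique. A set consisting of one node from each marker of a cell is a frame, since $2\sqrt d\cdot4r/s\le\Lambda$. Let $S_1,\ldots,S_L$ be such frames in distinct, consecutively touching cells. If $i$ lies in the first cell and $a$ in the last, then

$$
\{i\}\cup S_1,\quad S_1\cup S_2,\quad\ldots,\quad S_{L-1}\cup S_L,\quad S_L\cup\{a\}\tag{13}
$$

is a chain joining $i$ to $a$. Each node belongs to at most two of its cliques.

## 6 Global Convergence on Random Networks

The nodes are now the points of a Poisson process of intensity $n\ge3$ in $[0,1]^d$. Each node is independently an anchor with probability $\alpha\in(0,1)$. All weights equal $1$, and $D=nr^d$. Both $r$ and $\alpha$ may depend on $n$.

**Theorem 6.1** (Localization of random unit-disk networks)**.** There are positive constants $C_0,C_1,C_2,c$, depending only on $d$, with the following property. Suppose that $r^d\le\alpha$ and $D\ge C_0\log(2/\alpha)$, and put

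$$
p_0=\begin{cases}C_2\,\alpha^{-1-5/d},&D\ge C_1\log n,\\ C_2\,\alpha^{-2-5/d}\log n,&\text{otherwise.}\end{cases}
$$

There is a set $\mathcal C$ of sensors, determined by the nodes, such that the expected number of sensors outside $\mathcal C$ is at most $2ne^{-cD}$. With probability at least $1-2/n$, the following hold for all $p\ge p_0$ and all positive measurements.

(i) If the data are exact, then every second-order point $\mathbf x$ of (SNL$_p$) is a global minimizer, and $\mathbf x_i=\mathbf y_i$ for all $i\in\mathcal C$. The network Weiszfeld method converges to such a point from almost every start.

(ii) For arbitrary data, every second-order point $\mathbf x$ satisfies

$$
f(\mathbf x)\le f_d^*+\frac{p_0}p\,\nu,\qquad\sum_{i\in\mathcal C}\|P\mathbf x_i-\mathbf y_i\|^2\le C_2\,\alpha^{-1-5/d}\,\frac\nu D .
$$

(iii) If $D\ge C_1\log n$, then $\mathcal C$ contains all the sensors.

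The expected number of edges is $O(nD)$. Thus (ii) bounds the mean squared position error on $\mathcal C$ by the mean squared measurement error, up to a factor that does not grow with $n$.

We first define the core. Divide $[0,1]^d$ into equal cubes, called *blocks*, of side $Hr$ with $\alpha^{-1/d}\le H\le2\alpha^{-1/d}$. This is possible because $r^d\le\alpha$. Divide each block into $\lceil2\sqrt d\,H\rceil^d$ cells, so that (12) holds. Choose $c_1>0$, depending only on $d$, such that each marker of a cell has expected node count at least $2c_1D$, and each marker of a block has expected anchor count at least $2c_1D$.

A block is *good* if:

- every marker of each of its cells contains at least $c_1D$ nodes;
- every marker of the block itself contains at least $c_1D$ anchors;
- every cell in it, or in a block touching it, contains at most $2D$ nodes.

The core $\mathcal C$ consists of the sensors in good blocks. The proof of the next lemma is given in Appendix B.

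**Lemma 6.1** (The pockets are small)**.** If $C_0$ and $C_1$ are large enough, then the expected number of sensors outside $\mathcal C$ is at most $2ne^{-cD}$. Moreover, the following holds with probability at least $1-2/n$. If $D\ge C_1\log n$, then all blocks are good. Otherwise, every pocket together with its neighbors has at most $C\alpha^{-1}\log n$ nodes.

**Lemma 6.2** (Stability of the core)**.** For every realization of the network, $\mathcal C$ is $\kappa$-stable with $\kappa=C\alpha^{-1-5/d}$.

*Proof.* Fix a configuration and a good block. Independently and uniformly at random, *select* one node from each marker of each of its cells, and one anchor $a_l$ from each marker of the block. A node is eligible in at most two of these selections. Hence a given node is selected with probability at most $C/D$, and two given distinct nodes are both selected with probability at most $C/D^2$.

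Join each sensor $i$ of the block to each $a_l$ by a chain (13), using the selected frames along a shortest path of cells in the block. These chains have at most $CH$ cliques, and all their nodes other than $i$ are selected. Lemma 5.2, with $\gamma=H/4$, gives

$$
\|P\mathbf x_i-\mathbf y_i\|^2\le CH^5\sum_{e\in\mathcal E_i}\rho_e^2 .\tag{14}
$$

Here $\mathcal E_i$ is the set of edges in the block whose endpoints other than $i$ are selected.

The left-hand side of (14) does not depend on the selection, so we may take expectations. An edge $e$ belongs to $\mathcal E_i$ with probability at most $C/D$ if $i\in e$, and at most $C/D^2$ otherwise. The block contains at most $CDH^d$ sensors, each with $\omega_i\le CD$. Therefore

$$
\sum_{i\text{ in the block}}\omega_i\|P\mathbf x_i-\mathbf y_i\|^2\le CDH^5\Big(\frac1D+\frac{DH^d}{D^2}\Big)\sum_{e\text{ in the block}}\rho_e^2\le CH^{d+5}\sum_{e\text{ in the block}}\rho_e^2 .
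$$

Sum over the good blocks and use $H\le2\alpha^{-1/d}$. □

*Proof of Theorem 6.1.* We work on the event of Lemma 6.1, which gives (iii). We can take $m=1$ if $D\ge C_1\log n$, and $m\le C\alpha^{-1}\log n$ otherwise. Take $\kappa\ge1$ from Lemma 6.2, and choose $C_2\ge d$ so large that $p_0\ge72m\kappa$. For $p\ge p_0$,

$$
\theta=\frac{m\kappa}{p-m}\le\frac{2m\kappa}p\le\frac{p_0}{36p}.
$$

A core sensor is adjacent to all the other nodes of its cell, so $\omega_i\ge c_1D$. Part (ii) now follows from Theorem 4.1, after enlarging $C_2$ if necessary.

For exact data, (ii) gives $f(\mathbf x)=0$, and $P\mathbf x_i=\mathbf y_i$ on $\mathcal C$. Each $i\in\mathcal C$ is joined by a chain to an anchor $a$, so (11) gives $\|\mathbf x_{ia}\|=\|\mathbf y_{ia}\|$. Hence the extra coordinates of $\mathbf x_i$ vanish. Theorem 3.1 completes the proof of (i). □

## 7 Rate of Convergence

Summing Lemma 3.1(ii) gives a non-asymptotic bound for every network and every sequence that stays in $U$:

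$$
\min_{0\le j<k}\|\nabla f(\mathbf x^j)\|_*^2\le\frac{4f(\mathbf x^0)}k .
$$

For exact data, the Hessian at $\mathbf y$ vanishes in all the extra directions, so the usual local theory gives no rate for the function values. Inequality (7) takes its place.

**Theorem 7.1** (Asymptotic rate of convergence)**.** Suppose that the data are exact, that $D\ge C_1\log n$ and $p\ge p_0$, and that the assumptions and the event of Theorem 6.1 hold. Then, for almost every start,

$$
f(\mathbf x^k)=O(1/k^2),\qquad\max_i\|P\mathbf x_i^k-\mathbf y_i\|=O(1/k).
$$

The implied constants depend on the network and on the starting point.

*Proof.* By Theorem 6.1, $\mathbf x^k\to\mathbf y$. Write $F_k=f(\mathbf x^k)$. We may assume that all $F_k$ are positive. Apply (4) with $\mathbf x=\mathbf x^k$ and $\mathbf q=\mathbf y$. The coefficients of $\Omega$ tend to zero, so (1) and (7) give $|\Omega(\mathbf z,\mathbf z)|\le F_k/2$ for large $k$. Thus

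$$
F_k\le2\,\Omega(\mathbf x^k,\mathbf v)=\langle\nabla f(\mathbf x^k),\mathbf v\rangle_* .
$$

By (7), $\mathbf z=O(F_k^{1/2})$. Hence, on every edge,

$$
\|\mathbf w_{ij}\|^2=\|\mathbf x^k_{ij}\|^2-\|\mathbf y_{ij}+\mathbf z_{ij}\|^2=O(F_k^{1/2}).
$$

Every sensor is connected to an anchor, so $\mathbf v=O(F_k^{1/4})$. Lemma 3.1(ii) now gives $F_k-F_{k+1}\ge bF_k^{3/2}$ for some $b>0$ and all large $k$. By convexity of $t\mapsto t^{-1/2}$, we get $F_{k+1}^{-1/2}-F_k^{-1/2}\ge b/2$. This proves the first bound, and (7) gives the second. □

## 8 Networks without Anchors

The dimension in Theorem 6.1 grows as the anchors become sparse. We now remove this dependence by changing the weights. Suppose that all the nodes are sensors. Choose any node as the *root*, and let $h_i$ be the number of edges on a shortest path from the root to $i$. For $\beta\in[1/2,1)$, put

$$
\omega_{ij}=\beta^{\max\{h_i,h_j\}}.\tag{15}
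$$

These weights are computed from the graph alone.

**Theorem 8.1** (Localization without anchors)**.** There is a constant $C_3$, depending only on $d$, with the following property. Consider the Poisson network with no anchors, exact data, $r\le1$ and $D\ge C_3\log n$. With probability at least $1-1/n$, the following holds for every root, every $\beta\in[1/2,1)$ and every

$$
p\ge C_3(1-\beta)^{-d-9}.
$$

Every second-order point of (SNL$_p$) with the weights (15) is congruent to $\mathbf y$. The network Weiszfeld method converges to such a point from almost every start.

*Proof.* Tile the unit cube by cells satisfying (12). By the Poisson tail bounds recalled in Appendix B, with probability at least $1-1/n$ every marker of a cell contains at least $c_1D$ nodes, and every cell contains at most $2D$. In particular, the network is connected. Fix a second-order point $\mathbf x$, and select one node from each marker, independently and uniformly.

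*Step 1: chains.* For a node $i$, take a shortest path in the graph from the root to $i$. Connect the cells of consecutive nodes by paths of at most $C$ touching cells, and erase loops. This gives distinct cells, independent of the selection, with selected frames $S_1,\dots,S_N$. Put $K_t=S_t\cup S_{t+1}$ for $t<N$, and $K_N=S_N\cup\{i\}$.

Suppose that the $t$-th cell arises from the $\tau$-th edge of the path. Then $N-t\le C(h_i-\tau+1)$, and the nodes of $K_t$ have hop count at most $\tau+C$. Since $\beta\ge1/2$, it follows that

$$
\omega_i\le CD\beta^{h_i}\le CD\beta^{c(N-t)}\omega_e\quad\text{for every edge }e\subset K_t.\tag{16}
$$

This also holds for the root itself, for which $N=1$.

*Step 2: alignment.* The frame $S_1=\{j_0,\ldots,j_d\}$ is the same for all $i$. If $\rho(S_1)\le r$, define an affine map $A:\mathbb R^p\to\mathbb R^d$ by

$$
\langle A\mathbf u-\mathbf y_{j_0},\mathbf y_{j_lj_0}\rangle=\langle\mathbf u-\mathbf x_{j_0},\mathbf x_{j_lj_0}\rangle,\qquad l=1,\dots,d .
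$$

Otherwise, let $A$ be the constant map with value $\mathbf y_{j_0}$. In both cases $A$ is $C$-Lipschitz, and $\mathbf z_i=A\mathbf x_i-\mathbf y_i$ vanishes at $j_0$. We claim that

$$
\|\mathbf z_i\|\le C\sum_{t=1}^N(N-t+1)^3\rho(K_t).\tag{17}
$$

Suppose first that $\rho(K_t)\le r$ for all $t$. Then $\langle\mathbf z_i,\mathbf y_{j_lj_0}\rangle=G(\mathbb 1_{j_l}-\mathbb 1_{j_0},\mathbb 1_i-\mathbb 1_{j_0})$. Split the second argument into $N$ differences of indicators, one in each clique. By (10) and the Cauchy-Schwarz inequality,

$$
|\langle\mathbf z_i,\mathbf y_{j_lj_0}\rangle|\le\Lambda^2\sum_{u=1}^N\Big(\sum_{t\le u}\sqrt{\varepsilon(K_t)}\Big)^2\le C\sum_{u=1}^N\sum_{t\le u}(u-t+1)^2\varepsilon(K_t).
$$

Together with (9), this gives (17).

Otherwise, let $t_0$ be the first index with $\rho(K_{t_0})>r$. Take $j\in S_{t_0}$, with $j=j_0$ if $t_0=1$. The case already proved, applied to $K_1,\dots,K_{t_0-1}$, bounds $\|\mathbf z_j\|$ by the right-hand side of (17). The Lipschitz property of $A$ gives

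$$
\|\mathbf z_i-\mathbf z_j\|\le C\sum_{t\ge t_0}\big(r+\rho(K_t)\big)\le C(N-t_0+1)\rho(K_{t_0})+C\sum_{t\ge t_0}\rho(K_t),
$$

and (17) follows again.

*Step 3: averaging.* By (16), (17) and the Cauchy-Schwarz inequality,

$$
\omega_i\|\mathbf z_i\|^2\le CD\sum_{u=1}^Nu^8\beta^{c(u-1)}\sum_{e\subset K_{N-u+1}}\omega_e\rho_e^2 .
$$

For given $e$ and $u$, only the nodes $i$ within distance $ur$ of $e$ can contribute, and there are at most $CDu^d$ of them. Each contributes with probability at most $C/D^2$, or at most $C/D$ if $i\in e$. Averaging over the selection gives

$$
\mathbb E\sum_i\omega_i\|\mathbf z_i\|^2\le Cf(\mathbf x)\sum_{u\ge1}u^{d+8}\beta^{c(u-1)}\le C(1-\beta)^{-d-9}f(\mathbf x).
$$

Apply Lemma 4.1 with $m=1$, $\mathbf q=\mathbf y$ and the map $A$, and take expectations. We obtain

$$
f(\mathbf x)\le\frac{C(1-\beta)^{-d-9}}{p-1}\,f(\mathbf x),
$$

so $f(\mathbf x)=0$ if $C_3$ is large enough. Any two nodes are joined by a chain. By (11), all the pairwise distances of $\mathbf x$ and $\mathbf y$ therefore agree. The last assertion follows from Theorem 3.1. □

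Once the network is known up to congruence, the positions of any $d+1$ affinely independent nodes determine all the others.

## 9 Open Questions and Perspectives

Our bounds show how the dimension scales with the size of the network. The constants are large, and we have not optimized the powers of $\alpha$. It would be of practical interest to know when one or two extra dimensions suffice on unit-disk networks, as they do for the quartic objective on complete graphs [14].

We have not settled the case of unit weights and a bounded number of anchors. There the network can bend over long distances at very little cost, and inequality (7) is too weak to give a small dimension.

Two questions concern the algorithm. The rate in Theorem 7.1 is asymptotic, and we have no bound on the time spent near saddle points. Also, for noisy data the limit need not lie in $\mathbb R^d$. Theorem 6.1 bounds its objective value and the error of its projection, but does not assert that the projection minimizes (SNL$_d$). One may ask under what noise level a second run of the method, started in $\mathbb R^d$ from that projection, reaches a global minimizer.

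## 10 Conclusions

We analyzed a Weiszfeld-type method for the localization problem posed by Beck and Sabach. On every network, it converges to a second-order point from almost every start. On random unit-disk networks with exact data, a fixed fraction of anchors and a large enough mean degree, these points are with high probability global minimizers after lifting to dimension $O(\log n)$. At large enough logarithmic degree, a bounded dimension suffices. The proof rests on a second-order inequality that tolerates small pockets of arbitrary geometry, and on a rigidity estimate that holds in every dimension.

## Appendix A: Notations

- $d$, $p$ – the physical and the lifted dimension; $P$ – the projection onto $\mathbb R^d$.
- $\mathbf y_i$ – the true positions; $\delta_{ij}$ – the measurements; $\omega_{ij}$, $\omega_i$ – the weights and the weighted degrees.
- $f$ – the objective; $f_0$ – the objective for exact data; $f_d^*$ – the optimal value in dimension $d$; $\nu=f(\mathbf y)$.
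- $\rho_{ij}$, $g_{ij}$ – the errors in a distance and in a squared distance.
- $\mathcal C$ – the core; $m$ – the bound on the pockets; $\kappa$ – the stability constant in (7).
- $n$, $r$, $\alpha$ – the intensity, the range and the anchor probability; $D=nr^d$.

## Appendix B: Proof of Lemma 6.1

A Poisson variable $Z$ with mean $\mu$ satisfies $\mathbb P(Z\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(Z\ge2b)\le e^{-b/3}$ for every $b\ge\mu$. The definition of a good block involves at most $CH^d\le C/\alpha$ conditions, each failing with probability at most $e^{-cD}$. Since $D\ge C_0\log(2/\alpha)$, for large $C_0$ a block is bad with probability at most $e^{-c_2D}$, where $c_2>0$ depends only on $d$.

The number of nodes in a block has mean $\mu\ge1$ and second moment at most $4\mu^2$. By the Cauchy-Schwarz inequality, the expected number of nodes in bad blocks is at most $2ne^{-c_2D/2}$. This proves the first assertion.

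Call two blocks adjacent if they touch. There are at most $r^{-d}\le n$ blocks. A connected set of $t$ blocks can be traversed by a walk of fewer than $2t$ steps, so there are at most $n\,9^{dt}$ such sets.

Blocks whose grid indices are congruent modulo $3$ in every coordinate are good or bad independently. Any $t$ blocks include at least $t/3^d$ from one congruence class. For large $C_0$, the probability that some connected set of $t$ blocks is entirely bad is therefore at most

$$
n\,9^{dt}e^{-c_2Dt/3^d}\le ne^{-c_3Dt},\qquad c_3=\frac{c_2}{2\cdot3^d}.
$$

Put $t_0=\lceil2\log n/(c_3D)\rceil$. With probability at least $1-1/n$, every connected set of bad blocks has fewer than $t_0$ members. Take $C_1\ge2/c_3$. If $D\ge C_1\log n$, then $t_0=1$ and all blocks are good.

Otherwise, $t_0\le C(\log n)/D$. A connected set of at most $t_0$ blocks, together with the adjacent blocks, has expected node count at most

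$$
3^dt_0DH^d\le C\alpha^{-1}\log n .
$$

The number of such sets is at most $n\,t_0\,9^{dt_0}\le n^C$. By the upper tail bound and a union bound, with probability at least $1-1/n$ all these counts are at most $C'\alpha^{-1}\log n$, for a large enough $C'$ depending only on $d$.

Finally, the blocks have side at least $r$. Hence, almost surely, a pocket occupies a connected set of bad blocks, and its neighbors lie in those blocks or in adjacent ones. This gives the bound on the pockets. □
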